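# Limits of Variable Selection via Jointly Favored Smoothing Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection by a trace-penalized information criterion that chooses the bandwidths of all $p\ge n$ predictors at once, for the Gaussian-kernel Nadaraya–Watson estimator with bounded data. Let $\log p\asymp n^\alpha$ with $1/2<\alpha<1$. For predictors with bounded conditional densities, the fitted values converge in mean square to their population versions, uniformly over all bandwidth vectors with up to about $(n/\log p)^2$ degrees of freedom. Polynomially beyond this level, pure noise predictors can make the estimator run on any prescribed subsample of size about $\log p/\log n$. This identifies the critical exponent of the penalty $(\log p/n)^{1/2}(\text{trace})^\theta$. If $1/4<\theta\le1/2$, a large multiple of this penalty recovers any fixed number of important predictors with no marginal signal condition, provided that the regression function is Lipschitz, the joint effects are not too weak, and the unimportant predictors are independent of the rest. If $\theta<1/4$ and the search extends polynomially beyond $(n/\log p)^2$ degrees of freedom, selection fails in a fixed additive model. We also locate a second threshold, $\log p\asymp n/(\log n)^2$, above which noise predictors alone can reproduce a binary response with few degrees of freedom.

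*Keywords:* bandwidth, degrees of freedom, lower bound, nonparametric, variable selection
*2010 MSC:* 62G08, 62G20

## 1. Introduction

When predictors far outnumber observations, variable selection usually begins with marginal screening (Fan and Lv, 2008; Fan et al., 2011). Kernel regression offers a selection device of its own, since a predictor with an infinite bandwidth drops out of the fit. Hall et al. (2007) showed in fixed dimension that cross-validation smooths out independent irrelevant predictors. Lafferty and Wasserman (2008) selected bandwidths greedily with $p=O(\log n/\log\log n)$. White et al. (2017) and Manage et al. (2026) constrained or penalized the inverse bandwidths explicitly. Conn and Li (2019) proved an oracle inequality for cross-validated bandwidth matrices, with a remainder that grows polynomially in $p$.

Feng, Wu and Stefanski (2018) carried this device to ultrahigh dimension. They smooth the response on one predictor at a time, and keep the predictor if an information criterion favors a small bandwidth over an infinite one. Their penalty has order $(\log p/n)^{1/2}t^{1/2}$, where $t$ is the trace of the smoother matrix. It is calibrated by a sup-norm bound for the $p$ marginal smoothers, which is informative when $t\ll n/\log p$. They proved selection consistency when every important predictor has a marginal effect.

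The direct way to drop the marginal requirement is to let the criterion choose all $p$ bandwidths together. There are then exponentially many continuous tuning parameters, and only the trace controls them. We ask how many degrees of freedom such a search can be allowed, and how light the penalty can be. We give three answers, all for the Gaussian kernel and bounded data.

First, we prove a deviation bound that holds for every distribution and simultaneously for all bandwidth vectors (Theorem 1). Under bounded conditional densities it gives uniform convergence in empirical $L_2$ norm up to about $\min\{n,(n/\log p)^2\}$ degrees of freedom. When $\log p\asymp n^\alpha$ with $\alpha>1/2$, the second limit is sharp in the exponent, even for independent uniform predictors (Corollary 1).

Second, the exponent $1/2$ of the trace in the penalty can be lowered to $1/4$ and no further. Suppose the unimportant predictors are independent of the rest and the important ones are fixed in number. Above $1/4$, under Conditions 1–4 below and with $o(n)$ degrees of freedom allowed, the finite bandwidths are exactly those of the important predictors (Theorem 2). Below $1/4$, with $1/2<\alpha<1$ and a search extending polynomially beyond $(n/\log p)^2$, there is a fixed additive model in which selection fails (Theorem 3).

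Third, over fits with at most $n^\mu$ degrees of freedom, $0<\mu<1$, the residual sum of squares measures the error faithfully when $\log p\ll n/(\log n)^2$ and the conditional densities are bounded. When $\log p\gg n/(\log n)^2$, uniform noise predictors can drive it to zero for a binary response (Theorem 4).

The closest other results are the following. Einmahl and Mason (2005) established uniform-in-bandwidth convergence in fixed dimension. Comminges and Dalalyan (2012) showed that, with a fixed number of important predictors, nonparametric selection is possible up to $\log p$ of order $n$ and not beyond. Their procedure thresholds Fourier coefficients. Theorem 2 with exponent $1/2$ reaches the range $\log p=o(n)$ by bandwidth choice alone. Jordan et al. (2021) obtained exact sparsity without a sparsity penalty for gradient flows of kernel ridge and metric learning objectives. Spurious reduction of the residual sum of squares in linear models was studied by Fan et al. (2012).

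Section 2 defines the criterion. Section 3 proves the positive results and Section 4 the lower bounds. Section 5 discusses what remains open.

## 2. Method

Let $(\mathbf X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf X,Y)$, where
$$Y=g(\mathbf X)+\epsilon,\qquad E(\epsilon\mid\mathbf X)=0,\qquad E\epsilon^2=\sigma^2 .$$
The distribution may change with $n$. Put $\gamma=(\log p)/n$. We write $\|\cdot\|_n$ for the empirical $L_2$ norm over the sample and $\|\cdot\|$ for the $L_2$ norm under the law of $\mathbf X$.

We parametrize the bandwidths by $w_j=1/(2h_j^2)$, so that $w_j=0$ means $h_j=\infty$. For $w\in[0,\infty)^p$ let
$$W_w(x,x')=\exp\Big\{-\sum_{j=1}^p w_j(x_j-x_j')^2\Big\},\qquad D_i(w)=\sum_{k=1}^nW_w(\mathbf X_i,\mathbf X_k).$$
The Nadaraya–Watson smoother matrix, its fitted values and its trace are
$$\mathbf S_w(i,k)=\frac{W_w(\mathbf X_i,\mathbf X_k)}{D_i(w)},\qquad \hat g_w(\mathbf X_i)=\sum_k\mathbf S_w(i,k)Y_k,\qquad t(w)=\sum_i\frac1{D_i(w)} .$$
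We call $t(w)$ the degrees of freedom. It lies in $[1,n]$ and is nondecreasing in each $w_j$.

Put $a_w(x)=EW_w(x,\mathbf X)$, and let $E_{w,x}$ denote expectation under the law of $(\mathbf X,Y)$ reweighted by $W_w(x,\mathbf X)/a_w(x)$. The population version of the fit is $g_w(x)=E_{w,x}Y$.

A *jointly favored bandwidth vector* is a minimizer of
$$IC(w)=\log\|Y-\hat g_w\|_n^2+\mathrm{pen}\{t(w)\}\quad\text{over}\quad\mathcal W=\{w:t(w)\le M\}. \tag{1}$$
The selected set is its support. A cap $M$ is needed to exclude interpolation.

The univariate penalty of Feng et al. (2018) is $\tau(t-1)\gamma^{1/2}h^{1/2}$, where $t\asymp1/h$. We therefore consider the family
$$\mathrm{pen}(t)=\tau\gamma^{1/2}t^\theta,\qquad M=\gamma^{-1/(2\theta)}. \tag{2}$$
Their penalty corresponds to $\theta=1/2$. The cap admits exactly the fits whose penalty is at most $\tau$.

## 3. Theory

Below, $c$ and $C$ are positive constants that may change from line to line. They are universal up to and including Theorem 1. Afterwards they may depend on the fixed constants in the conditions and on $\theta$, but not on $n$, $p$, $w$ or $\tau$.

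**Condition 1.** *$\mathbf X\in[0,1]^p$, $|Y|\le1$ and $p\ge n\ge2$.*

We use the following consequence of Theorem 2.1 of Hsu et al. (2012).

**Lemma 1.** *Let $\mathbf A$ be a fixed matrix and $\xi$ a vector of independent fair signs. For $z>0$,*
$$P\big(\|\mathbf A\xi\|_2^2>2\|\mathbf A\|_F^2+3z\|\mathbf A\|_{op}^2\big)\le e^{-z}.$$

The next lemma is the source of the exponent $1/4$.

**Lemma 2.** *Let $(W_{ik})$ be positive semidefinite, with nonnegative entries, unit diagonal and row sums $D_i$. For every set $I$ of rows and every $k$,*
$$\sum_{i\in I}\frac{W_{ik}}{D_i}\le\Big(\sum_{i\in I}\frac1{D_i}\Big)^{1/2}.$$

*Proof.* Put $y_i=1\{i\in I\}/D_i$. By the Cauchy–Schwarz inequality for the form $W$,
$$(Wy)_k^2\le W_{kk}\,y^TWy\le\sum_{i,l}W_{il}\frac{y_i^2+y_l^2}2=\sum_iD_iy_i^2 .\qquad\square$$

The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Hence $\|\mathbf S_w\|_{op}\le t(w)^{1/4}$ for every design.

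To treat all $w$ at once, we write $W_w$ as an exact mixture of kernels that involve few predictors. This is a Poisson version of Maurey's empirical method (Pisier, 1981). Define
$$T(w)=\sum_j\log(1+w_j).$$
Let $\lambda=(K,m,N)$ range over integers $K\ge2$ and vectors $m,N\in\{0,1,\ldots\}^p$. Set $w^\lambda=m+N/K$, $\ell(\lambda)=K+T(m)+\|N\|_1$, and
$$V_\lambda(x,x')=W_m(x,x')\prod_j\{1-(x_j-x_j')^2/K\}^{N_j}.$$
Then $0\le V_\lambda\le W_{w^\lambda}$. Given $w$ and $K$, take $m_j=\lfloor w_j\rfloor$ and let the $N_j$ be independent Poisson variables with means $K(w_j-m_j)$. We write $E_\lambda$ for expectation over this random rounding of $w$.

**Lemma 3.** *We have $\sum_\lambda p^{-4\ell(\lambda)}\le Cp^{-8}$. The random rounding satisfies*
$$E_\lambda V_\lambda=W_w,\qquad E_\lambda\ell(\lambda)^2\le CK^2\{1+T(w)\}^2 .$$
*Moreover, for all $x,x'$ and $|q|\le2$,*
$$1\le E_\lambda\{W_{w^\lambda}(x,x')/W_w(x,x')\}^q\le e^{8T(w)/K}. \tag{3}$$
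*If $K\ge8T(w)$, then $E_\lambda t(w^\lambda)\le e\,t(w)$.*

*Proof.* The sum over $\lambda$ equals
$$\sum_{K\ge2}p^{-4K}\cdot\Big(\sum_{k\ge1}k^{-4\log p}\Big)^p\cdot(1-p^{-4})^{-p}.$$
The sum over $k$ is at most $1+3p^{-2}$, which gives the first claim.

Put $f_j=w_j-m_j$, so that $\sum_jf_j\le\sum_j\min(w_j,1)\le2T(w)$. The Poisson generating function gives $E_\lambda V_\lambda=W_w$. Since $\|N\|_1$ is Poisson with mean at most $2KT(w)$, the bound on $E_\lambda\ell^2$ follows.

With $y_j=q(x_j-x'_j)^2/K\in[-1,1]$, the expectation in (3) equals $\exp\{\sum_jKf_j(e^{-y_j}-1+y_j)\}$. Now use $0\le e^{-y}-1+y\le y^2$ on $[-1,1]$.

Finally, $D_i(w^\lambda)/D_i(w)$ is a convex combination of the ratios in (3). Jensen's inequality and (3) with $q=-1$ give the last claim. $\square$

Define the relative error of the denominator by
$$\Delta_i(w)=\frac{D_i(w)-na_w(\mathbf X_i)}{D_i(w)+na_w(\mathbf X_i)} .$$

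**Theorem 1.** *Assume Condition 1. With probability at least $1-Cp^{-7}$, for all $w\in[0,\infty)^p$,*
$$\|\hat g_w-g_w\|_n^2+\|\Delta(w)\|_n^2\le C\Big[\frac{t(w)}n+\{1+T(w)\}^2\,t(w)^{1/2}\,\frac{\log p}n\Big]. \tag{4}$$

*Proof.* We symmetrize with an independent second sample $(\mathbf X_k',Y_k')$, $k=1,\ldots,n$. Fix $\lambda$ and put
$$\bar D_\lambda(x)=\sum_k\{W_{w^\lambda}(x,\mathbf X_k)+W_{w^\lambda}(x,\mathbf X_k')\},$$
$$F_\lambda(x)=\frac{\sum_k\{V_\lambda(x,\mathbf X_k)Y_k-V_\lambda(x,\mathbf X_k')Y_k'\}}{\bar D_\lambda(x)} .$$
Then $|F_\lambda|\le1$. We first show that for $z\ge1$, with probability at least $1-Ce^{-z}$,
$$\sum_iF_\lambda(\mathbf X_i)^2\le C\{t(w^\lambda)+z\,t(w^\lambda)^{1/2}\}. \tag{5}$$

Condition on the $n$ unordered pairs formed by the $k$th observations of the two samples. Independent fair signs $\xi_k$ decide which member of each pair belongs to the original sample. The function $\bar D_\lambda$ does not depend on these signs. Let $q_k$ be the larger value of $1/\bar D_\lambda$ on the $k$th pair, and order the pairs so that $q_1\ge\cdots\ge q_n$. Put $k_0=\lceil8z\rceil$ and $Q=\sum_{k>k_0}q_k$.

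Fix a member of each pair that attains $q_k$, and let $\eta_k$ indicate that it belongs to the original sample. Hoeffding's inequality gives $P(\eta_1+\cdots+\eta_l<l/4)\le e^{-l/8}$. So, with probability at least $1-Ce^{-z}$, we have $\eta_1+\cdots+\eta_l\ge(l-k_0)_+/4$ for every $l$. Summation by parts then yields
$$t(w^\lambda)\ge\sum_k\eta_kq_k\ge Q/4. \tag{6}$$

Let $I$ consist of both members of all pairs with $k>k_0$. Then $(F_\lambda(x))_{x\in I}=\mathbf A\xi$ for a fixed matrix $\mathbf A$ with
$$|A_{xk}|\le\{W_{w^\lambda}(x,\mathbf X_k)+W_{w^\lambda}(x,\mathbf X_k')\}/\bar D_\lambda(x).$$
Its absolute row sums are at most $1$, and $|A_{xk}|\le2/\bar D_\lambda(x)$. Hence $\|\mathbf A\|_F^2\le4Q$. Lemma 2, applied to the kernel matrix of all $2n$ points, bounds its absolute column sums by $2(2Q)^{1/2}$. Hence $\|\mathbf A\|_{op}^2\le2(2Q)^{1/2}$. The pairs with $k\le k_0$ contribute at most $9z$ to the left side of (5). Lemma 1 and (6) now give (5).

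Take $z=4\ell(\lambda)\log p$. By Lemma 3, the event that (5) holds for all $\lambda$ has probability at least $1-Cp^{-8}$. By Markov's inequality, outside a set of original samples of probability $Cp^{-7}$, this event has conditional probability at least $1-1/p$. Fix an original sample outside that set, and write $E'$ for expectation over the second sample.

Given $w$, round it with $K=\lceil8T(w)\rceil+2$. Since $n/p\le1$, Lemma 3 and the Cauchy–Schwarz inequality give
$$E_\lambda E'\sum_iF_\lambda(\mathbf X_i)^2\le C\big[t(w)+\{1+T(w)\}^2t(w)^{1/2}\log p\big]. \tag{7}$$
Abbreviate $D_i=D_i(w)$ and $a_i=a_w(\mathbf X_i)$. Because $E_\lambda V_\lambda=W_w$,
$$D_i\hat g_w(\mathbf X_i)-na_ig_w(\mathbf X_i)=E_\lambda E'\{F_\lambda(\mathbf X_i)\bar D_\lambda(\mathbf X_i)\}.$$
By Jensen's inequality, (3) with $q=2$, and $D_i\ge1$,
$$E_\lambda E'\bar D_\lambda(\mathbf X_i)^2\le e\{(D_i+na_i)^2+na_i\}\le2e(D_i+na_i)^2 .$$
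Put $\Delta_i^Y=\{D_i\hat g_w(\mathbf X_i)-na_ig_w(\mathbf X_i)\}/(D_i+na_i)$. By the Cauchy–Schwarz inequality, $\sum_i(\Delta_i^Y)^2$ is at most $2e$ times the right side of (7). The same argument with the constant response $1$ bounds $\sum_i\Delta_i(w)^2$. The theorem follows from the identity
$$\hat g_w(\mathbf X_i)-g_w(\mathbf X_i)=2\Delta_i^Y-\Delta_i(w)\{\hat g_w(\mathbf X_i)+g_w(\mathbf X_i)\}.\qquad\square$$

We next give conditions under which $T(w)$ is only logarithmic in the trace.

**Condition 2.** *For each $j$, the conditional density of $X_j$ given $X_1,\ldots,X_{j-1}$ exists and is at most a constant $B_0$.*

**Condition 3.** *There is a set $S$ of fixed size $s$ such that $\mathbf X_{S^c}$ is independent of $(\mathbf X_S,Y)$. As a function of $x_S$, $g$ is Lipschitz with a fixed constant $B_1$. Also $\sigma^2$ is bounded away from zero.*

No density is required to be smooth or bounded below, and dependence is allowed within $S$ and within $S^c$. The independence between the two groups is that assumed by Hall et al. (2007). Feng et al. (2018) do not require it.

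For $u$ supported on $S$, put $b(u)=\prod_{j\in S}(1+u_j)^{1/2}$.

**Lemma 4.** *Under Condition 2 there is $c_0>0$ such that $a_w(x)\le e^{-c_0T(w)}$ for all $w$ and $x$. If $u$ is supported on a set $S$ of fixed size $s$, then*
$$a_u(x)\le C/b(u),\qquad t(u)\le Cb(u),\qquad E\{1/a_u(\mathbf X)\}\le Cb(u).$$

*Proof.* Integrating out $X_p,\ldots,X_1$ in turn gives $a_w(x)\le\prod_j\varphi(w_j)$, where
$$\varphi(z)=B_0\int_{|y|\le1/(2B_0)}e^{-zy^2}dy.$$
The function $-\log\varphi(z)/\log(1+z)$ is positive and continuous on $(0,\infty)$, with positive limits at both ends. Also $\varphi(z)\le C(1+z)^{-1/2}$. This proves both upper bounds on $a$.

Partition $[0,1]^S$ into at most $Cb(u)$ boxes whose $j$th sides have length at most $u_j^{-1/2}$. Within a box, $W_u\ge e^{-s}$. So each box contributes at most $e^s$ to $t(u)$ and at most $e^s$ to $E\{1/a_u(\mathbf X)\}$. $\square$

Define the increasing function
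$$r(t)=(t/n)^{1/2}+\gamma^{1/2}t^{1/4}\log(et).$$
Under Condition 3 we always write $w=u+v$, with $u$ supported on $S$ and $v$ on $S^c$. Independence gives $g_w=g_u$.

**Proposition 1** (Uniform convergence). *Assume Conditions 1 and 2, and let $M\ge1$ satisfy $r(M)\to0$. With probability tending to one, for all $w\in\mathcal W$,*
$$T(w)\le C\log\{et(w)\},\qquad\|\hat g_w-g_w\|_n+\|\Delta(w)\|_n\le Cr\{t(w)\}. \tag{8}$$
*Suppose Condition 3 also holds. Then, in the same sense, $D_i(u)\le Cn/b(u)$ for at least $3n/4$ indices $i$, so that $t(u)\ge cb(u)$, and*
$$\big|\log\|Y-\hat g_w\|_n^2-\log(\sigma^2+\|g-g_u\|^2)\big|\le Cr\{t(w)\}. \tag{9}$$

*Proof.* Work on the event of Theorem 1. Suppose $w\in\mathcal W$ has $T(w)>c_0^{-1}\log\{8t(w)\}$. Shrink $w$ to a multiple $w'$ with $T(w')=c_0^{-1}\log\{8t(w)\}$. By (4), $\|\Delta(w')\|_n\le Cr(M)\to0$. Hence at least $n/2$ indices have $\Delta_i(w')\le1/3$. For these indices,
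$$D_i(w')\le2na_{w'}(\mathbf X_i)\le n/\{4t(w)\}.$$
Then $t(w')\ge2t(w)$, which contradicts monotonicity. This proves the first part of (8), and (4) gives the second.

Since $u\in\mathcal W$, at least $3n/4$ indices have $\Delta_i(u)\le1/3$. Lemma 4 then gives the bound on $D_i(u)$.

By (8), $u\in[0,n^C]^S$. The derivative $\partial g_u(x)/\partial u_j$ is minus the covariance of $(X_j-x_j)^2$ and $Y$ under $E_{u,x}$, so its absolute value is at most $1$. Apply Hoeffding's inequality on a grid of mesh $1/n$. With probability tending to one, uniformly over this cube,
$$\big|\|Y-g_u\|_n^2-\sigma^2-\|g-g_u\|^2\big|\le C(\log n/n)^{1/2}\le C\gamma^{1/2}.$$
Together with (8) and the lower bound on $\sigma^2$, this gives (9). $\square$

**Condition 4.** $\min_{j\in S}E\,\mathrm{Var}\{g(\mathbf X)\mid\mathbf X_{S\setminus\{j\}}\}\gg\gamma^{1/(2+s\theta)}$.

Here $a_n\gg b_n$ means $b_n/a_n\to0$. The condition concerns joint effects, so pure interactions are allowed. For $s=1$ and $\theta=1/2$ it requires the order $(\log p/n)^{2/5}$ that appears in Condition 7 of Feng et al. (2018).

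**Theorem 2.** *Assume Conditions 1–4 and $\log p=o(n)$. Use the criterion (1)–(2) with $1/4<\theta\le1/2$, and suppose $M=o(n)$. There is a constant $\tau_0$ such that, for every fixed $\tau\ge\tau_0$, with probability tending to one a minimizer exists and every minimizer has support exactly $S$.*

The requirement $M=o(n)$ is automatic if $\theta=1/2$ or if $\log p\ge n^{1/2}$.

*Proof.* Since $\gamma^{1/2}=M^{-\theta}$, we have $r(M)\to0$ and
$$r(t)\le C\gamma^{1/2}t^\theta,\qquad1\le t\le M. \tag{10}$$
We work on the event of Proposition 1, intersected with the events of Theorem 1 for the $4p$ responses $X_j$, $X_j^2$, $X_jY$ and $X_j^2Y$. Its probability tends to one. For $w\in\mathcal W$, the fit of each of these responses is within $Cr\{t(w)\}$ of its population version in $\|\cdot\|_n$. By (8) and (9), $\mathcal W$ is compact and $IC$ is continuous on it, so a minimizer exists.

*No unimportant predictor is selected.* Let $w=u+v\in\mathcal W$ with $v\ne0$, and put $\nu=\min(1,\|v\|_1)$. Write $\mathrm{Cov}_i$ for covariance under the weights $\mathbf S_w(i,\cdot)$. For $j\notin S$,
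$$\frac{\partial\hat g_w(\mathbf X_i)}{\partial w_j}=-\mathrm{Cov}_i(X_j^2,Y)+2X_{ij}\,\mathrm{Cov}_i(X_j,Y).$$
The right side is a polynomial in $X_{ij}$ and five bounded fits. Its population version vanishes, because $X_j$ and $Y$ are independent under $E_{w,x}$. Thus $\|\partial\hat g_w/\partial w_j\|_n\le Cr\{t(w)\}$ throughout $\mathcal W$.

If $\|v\|_1\le1$, integrate this bound along the segment from $u$ to $w$. Otherwise use (8) and $g_w=g_u$. In both cases $\|\hat g_w-\hat g_u\|_n\le C\nu r\{t(w)\}$. The residual norms are bounded away from zero by (9), so
$$\big|\log\|Y-\hat g_w\|_n^2-\log\|Y-\hat g_u\|_n^2\big|\le C\nu\gamma^{1/2}t(w)^\theta. \tag{11}$$

We now compare the traces. Put $v'=\nu v/\|v\|_1$ and $L_{ij}=\sum_k\mathbf S_u(i,k)(X_{kj}-X_{ij})^2$. Since $v'\le v$ and $e^{-y}\le1-y/2$ on $[0,1]$,
$$\frac{D_i(w)}{D_i(u)}\le1-\frac12\sum_jv_j'L_{ij}.$$
It follows that
$$t(w)-t(u)\ge\frac12\sum_jv_j'\sum_i\frac{L_{ij}}{D_i(u)} .$$
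For $j\notin S$, the population version of $L_{ij}$ is at least $\mathrm{Var}(X_j)\ge1/(12B_0^2)$. So for each such $j$, at least $3n/4$ indices have $L_{ij}\ge c$. At least $n/2$ of them also have $D_i(u)\le Cn/b(u)$. By Lemma 4, the inner sum is at least $cb(u)\ge ct(u)$.

Therefore $t(w)\ge(1+c\nu)t(u)$, which implies $t(w)^\theta-t(u)^\theta\ge c\nu t(w)^\theta$. With (11),
$$IC(w)-IC(u)\ge(c\tau-C)\,\nu\gamma^{1/2}t(w)^\theta .$$
This is positive when $\tau_0$ is large.

*No important predictor is missed.* Suppose $s\ge1$. Put $\kappa=\gamma^{-1/(2+s\theta)}$, and let $u^*$ equal $\kappa$ on $S$ and zero elsewhere. Lemma 4 gives $\gamma^{1/2}t(u^*)^\theta\le C/\kappa$, so $u^*\in\mathcal W$ for large $n$. By Jensen's inequality and $y\le e^y$,
$$\{g_{u^*}(x)-g(x)\}^2\le B_1^2E_{u^*,x}\|\mathbf X_S-x_S\|_2^2\le\frac{2B_1^2}\kappa\,\frac{a_{u^*/2}(x)}{a_{u^*}(x)} .$$
Lemma 4 now gives $\|g-g_{u^*}\|^2\le C/\kappa$. By (9) and (10),
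$$IC(u^*)\le\log\sigma^2+C(1+\tau)/\kappa.$$

If $w\in\mathcal W$ has $w_j=0$ for some $j\in S$, then $g_u$ depends only on $x_{S\setminus\{j\}}$. For large $\tau_0$, (9) and (10) give
$$IC(w)\ge\log\big[\sigma^2+E\,\mathrm{Var}\{g(\mathbf X)\mid\mathbf X_{S\setminus\{j\}}\}\big].$$
By Condition 4, this exceeds $IC(u^*)$ for large $n$. $\square$

Near $v=0$ the trace grows linearly in $\|v\|_1$, as a lasso penalty does. This is why the unimportant bandwidths are exactly infinite.

## 4. Lower bounds

### 4.1. Noise predictors can pick out a subsample

In high dimension, a point near the center of the data tends to be a near neighbor of many others. Such points are known as hubs (Radovanović et al., 2010). With exponentially many noise predictors available, the bandwidth vector can decide which observations become hubs.

Write $\hat g_u^H$ for the Nadaraya–Watson estimator computed only from the observations with indices in $H$.

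**Proposition 2.** *Let $\mathbf X$ be uniform on $[0,1]^p$, and assume Conditions 1 and 3. Let $\log p\asymp n^\alpha$ with $1/2<\alpha<1$. Fix $0<\delta<\alpha-1/2$ and a vector $u$ supported on $S$. Let $H$ be a set of $n_0=\lfloor\log p/(2\log n)\rfloor$ indices, chosen using only $\{(\mathbf X_{iS},Y_i)\}_{i\le n}$ and independent randomization. With probability tending to one, there is a vector $v$ supported on $\lceil\log^2n\rceil$ coordinates outside $S$ such that*
$$t(u+v)\le n^{2(1-\alpha)+\delta+o(1)},\qquad\max_i|\hat g_{u+v}(\mathbf X_i)-\hat g_u^H(\mathbf X_i)|\le n^{-\delta+o(1)}.$$

*Proof.* Condition on $H$ and on $\{(\mathbf X_{iS},Y_i)\}_{i\le n}$. Call $j\notin S$ central if $|X_{kj}-1/2|\le1/(2n)$ for all $k\in H$. These events are independent, and each has probability $n^{-n_0}\ge p^{-1/2}$. With probability tending to one there are at least $d=\lceil\log^2n\rceil$ central predictors. Let $J$ contain the first $d$ of them. Put $\beta=1-\alpha+\delta$, and set $v_j=12\beta(\log n)/d$ on $J$ and $v_j=0$ elsewhere.

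Given $J$, the variables $X_{ij}$ with $i\notin H$ and $j\in J$ are still independent and uniform. For distinct $i,k\notin H$,
$$E(X_{ij}-X_{kj})^2=1/6,\qquad E(X_{ij}-1/2)^2=1/12 .$$
By Hoeffding's inequality and a union bound, with probability tending to one all the corresponding averages over $J$ are within $(\log n)^{-1/4}$ of these means.

Put $\omega_i=\exp\{-\sum_jv_j(X_{ij}-1/2)^2\}$. Then the following hold uniformly in the indices:

- $\omega_i=n^{-\beta+o(1)}$ for $i\notin H$, and $\omega_i=1+o(1)$ for $i\in H$;
- $W_v(\mathbf X_i,\mathbf X_k)=n^{-2\beta+o(1)}$ for distinct $i,k\notin H$;
- $W_v(\mathbf X_i,\mathbf X_k)=\omega_i\{1+O(\log n/n)\}$ for $k\in H$ and every $i$.

The factor $W_u$ lies between a positive constant and $1$.

Consider a row $i\notin H$. The columns in $H$ have total weight $n^{\alpha-\beta+o(1)}$. The other columns, including the diagonal, have total weight at most $1+n^{1-2\beta+o(1)}$. This is $n^{1-2\beta+o(1)}$ because $\beta<1/2$. In a row $i\in H$, the two totals are $n^{\alpha+o(1)}$ and at most $n^{1-\beta+o(1)}$.

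So in every row, the share of the columns outside $H$ is at most $n^{1-\alpha-\beta+o(1)}=n^{-\delta+o(1)}$. Within $H$, the weights are proportional to $W_u$ up to a factor $1+O(\log n/n)$. This proves the second bound. The first follows from $\min_iD_i(u+v)\ge n^{\alpha-\beta+o(1)}$. $\square$

The bandwidths that this construction gives to the noise predictors have order $(\log n)^{1/2}$. Each of them therefore appears to be smoothed out.

**Corollary 1.** *Let $\log p\asymp n^\alpha$ with $1/2<\alpha<1$, and let $M=n^\mu$.*

*(a) If $0<\mu<2(1-\alpha)$ and Conditions 1 and 2 hold, then $\sup_{w\in\mathcal W}\|\hat g_w-g_w\|_n\to0$ in probability.*

*(b) If $\mu>2(1-\alpha)$, $\mathbf X$ is uniform, and $Y$ is an independent Bernoulli$(1/2)$ variable, then this supremum tends to $1/2$ in probability.*

*Proof.* In (a), $r(M)\to0$ and Proposition 1 applies. In (b), $g_w\equiv1/2$ and all fits lie in $[0,1]$. Apply Proposition 2 with $S=\emptyset$, a small $\delta$, and a set $H$ on which all responses equal $1$. $\square$

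### 4.2. The critical exponent of the penalty

We now choose the subsample so that it cancels the smoothing bias. The criterion then has a reason to keep noise predictors.

**Example 1.** *Let $\mathbf X$ be uniform on $[0,1]^p$ and $S=\{1,\ldots,s\}$. Given $\mathbf X$, let $Y$ be Bernoulli with mean*
$$g(\mathbf X)=\frac1s\sum_{j=1}^s\psi(X_j),\qquad\psi(x)=\frac{\int_0^1ye^{-(x-y)^2}dy}{\int_0^1e^{-(x-y)^2}dy}.$$

The function $\psi$ is smooth, takes values in $[1/(2e),1-1/(2e)]$, and satisfies $\psi(1-x)=1-\psi(x)$. Its derivative is twice a positive variance. Conditions 1–4 therefore hold whenever $p\ge n$ and $\gamma\to0$. Every important predictor also has a fixed nonzero marginal effect.

**Theorem 3.** *Let $\log p\asymp n^\alpha$ with $1/2<\alpha<1$, and let $M\asymp n^\mu$ with $2(1-\alpha)<\mu<1$. Suppose the penalty in (1) is nonnegative and nondecreasing, and that for some $\eta>0$,*
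$$\mathrm{pen}(n^{2(1-\alpha)+\eta})=O(n^{-\eta}). \tag{12}$$
*Then in Example 1, for every sufficiently large fixed $s$, with probability tending to one,*
$$\inf_{w\in\mathcal W}IC(w)<\inf\{IC(u):u\in\mathcal W,\ u\text{ supported on }S\}.$$
*In particular, no minimizer has support $S$.*

Condition (12) holds for $\tau\gamma^{1/2}t^\theta$ with any fixed $\tau>0$ and $0<\theta<1/4$. The cap in (2) satisfies the hypothesis when $(1-\alpha)/2<\theta<1/4$. For $\theta<(1-\alpha)/2$ that cap exceeds $n$, and the criterion is unbounded below. Condition (12) also holds for the AIC penalty $2t/n$ and the BIC penalty $t\log n/n$.

*Proof.* Fix $\delta>0$ with $2\delta\le\min\{\eta,\ \mu-2(1-\alpha)\}$. Then $\delta<\alpha-1/2<\alpha/2$. Let $s$ satisfy
$$3/s<\min\{\delta,(1-\mu)/2\}. \tag{13}$$

*A fit that uses noise predictors.* Put $\phi(x)=s^{-1}\sum_{j\le s}x_j$. Accept each observation independently, with probability
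$$\frac{\phi(\mathbf X_i)}{2e\,g(\mathbf X_i)}\ \text{ if }Y_i=1,\qquad\frac{1-\phi(\mathbf X_i)}{2e\{1-g(\mathbf X_i)\}}\ \text{ if }Y_i=0 .$$
Given $\mathbf X_i$, the acceptance probability is $1/(2e)$. The accepted observations are therefore independent, with uniform predictors and regression function $\phi$. With probability tending to one there are at least $n_0$ of them. Let $H$ index the first $n_0$.

Let $u^\circ$ equal $1$ on $S$ and zero elsewhere. By the definition of $\psi$, the population smoother of $\phi$ at $u^\circ$ is exactly $g$. The kernel $W_{u^\circ}$ is Lipschitz and bounded below, so Hoeffding's inequality on a grid gives
$$\sup_x|\hat g^H_{u^\circ}(x)-g(x)|=O_p\{(\log n/n_0)^{1/2}\}=o_p(n^{-\delta}).$$
Proposition 2 supplies $w=u^\circ+v$ with $t(w)\le n^{2(1-\alpha)+\delta+o(1)}$ and $\|\hat g_w-g\|_n\le n^{-\delta+o(1)}$. For large $n$, this $w$ lies in $\mathcal W$ and its penalty is $O(n^{-\eta})$. Also $\|Y-g\|_n^2=\sigma^2+O_p(n^{-1/2})$. Hence, with probability tending to one,
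$$IC(w)\le\log\sigma^2+n^{-\delta+o(1)}. \tag{14}$$

*Fits that use only $S$.* Apply Proposition 1 to the first $n$ predictors, that is, with $p$ replaced by $n$. Then $r(M)=O(n^{-(1-\mu)/2})$. With probability tending to one, every $u\in\mathcal W$ supported on $S$ satisfies $b(u)\le Cn$ and
$$IC(u)\ge\log(\sigma^2+\|g-g_u\|^2)-Cn^{-(1-\mu)/2}. \tag{15}$$

Let $\psi_z(x)$ be the mean of $\psi(y)$ under the density on $[0,1]$ proportional to $e^{-z(x-y)^2}$. Then $g_u(x)=s^{-1}\sum_j\psi_{u_j}(x_j)$. By symmetry, $\psi_z-\psi$ integrates to zero, so
$$\|g-g_u\|^2=s^{-2}\sum_{j=1}^s\int_0^1(\psi_{u_j}-\psi)^2 .$$

Put $h=(1+z)^{-1/2}$. Since $\psi'$ is bounded away from zero,
$$\psi_z(0)-\psi(0)\ge c\,\frac{\int_0^1ye^{-zy^2}dy}{\int_0^1e^{-zy^2}dy}\ge ch .$$
The function $\psi_z$ is nondecreasing, because its derivative is $2z$ times the covariance of $y$ and $\psi(y)$. As $\psi$ is Lipschitz, $\psi_z-\psi\ge ch/2$ on an interval $[0,c'h]$. Thus $\int(\psi_z-\psi)^2\ge c(1+z)^{-3/2}$.

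Because $b(u)\le Cn$, some $j\in S$ has $1+u_j\le Cn^{2/s}$. Hence $\|g-g_u\|^2\ge cn^{-3/s}$. By (13) and (15), $IC(u)\ge\log\sigma^2+cn^{-3/s}$ for large $n$. This exceeds the bound (14). $\square$

**Remark 1.** *An extra charge of order $\log p/n$ for each finite bandwidth does not repair the failure. The vector in (14) has only $s+\lceil\log^2n\rceil$ nonzero coordinates, so the same proof applies once $\delta\le1-\alpha$.*

### 4.3. Breakdown of the residual sum of squares

In Theorem 3 the noise predictors remove bias, and the resulting fit is accurate. At a larger dimension they can fit the errors themselves, whatever the fixed value of $s$.

**Theorem 4.** *Assume Conditions 1 and 2 and $\log p=o(n)$. Let $M=n^\mu$ with $0<\mu<1$.*

*(a) If $\log p\ll n/(\log n)^2$, then in probability*
$$\sup_{w\in\mathcal W}\big|\|Y-\hat g_w\|_n^2-\sigma^2-\|\hat g_w-g\|_n^2\big|\to0 .$$

*(b) Suppose $\log p\gg n/(\log n)^2$, $\mathbf X$ is uniform, $Y\in\{-1,1\}$, and Condition 3 holds. Then in probability*
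$$\inf\{\|Y-\hat g_v\|_n:v\in\mathcal W,\ v\text{ supported on }S^c\}\to0 .$$

*Proof of (a).* Put $T^*=(8/c_0)\log n$. We first show that, with probability tending to one, $T(w)\le T^*$ on $\mathcal W$.

Call $\lambda$ regular if $T(w^\lambda)\ge T^*/2$ and $\ell(\lambda)\le C_1\log^2n$, where $C_1$ is a large constant. For a fixed regular $\lambda$, call two observations close if their kernel weight at $w^\lambda$ exceeds $1/n$. Lemma 4 gives $a_{w^\lambda}\le n^{-4}$. So, given the earlier observations, $\mathbf X_i$ is close to one of them with probability at most $n^{-2}$. The probability that this happens for $n/4$ or more indices is at most $2^nn^{-n/2}$. The same bound holds in the reverse order.

Outside these two events, at least $n/2$ rows have $D_i(w^\lambda)\le2$, so $t(w^\lambda)\ge n/4$. By Lemma 3 there are at most $Cp^{4C_1\log^2n}=e^{o(n)}$ regular $\lambda$. With probability tending to one, $t(w^\lambda)\ge n/4$ for all of them.

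Now round any $w$ with $T(w)=T^*$, using $K=\lceil8T^*\rceil$. The $w_j^\lambda$ are independent, have means $w_j$, and have variances that sum to at most $1$. The first two derivatives of $\log(1+y)$ are bounded by $1$ in absolute value on $[0,\infty)$. So $T(w^\lambda)$ has mean at least $T^*-1$ and variance at most $1$. By Chebyshev's inequality and Lemma 3, $\lambda$ is regular with probability at least $1/2$. Hence $e\,t(w)\ge E_\lambda t(w^\lambda)\ge n/8$. Since $M=o(n)$ and $t$ is monotone, the claim follows.

Next fix any $\lambda$ and condition on the predictors. Substituting $Y_k=g(\mathbf X_k)+\epsilon_k$ splits $\sum_i\epsilon_i\hat g_{w^\lambda}(\mathbf X_i)$ into four parts: a term linear in the errors, a diagonal term, and quadratic sums over $k<i$ and over $k>i$. The diagonal term is at most $4t(w^\lambda)$. Each of the other three is a martingale with bounded increments, in the natural or the reverse order. By Azuma's inequality and Lemma 3, with probability tending to one, for all $\lambda$,
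$$\Big|n^{-1}\sum_i\epsilon_i\hat g_{w^\lambda}(\mathbf X_i)\Big|\le4t(w^\lambda)/n+C\{\gamma\ell(\lambda)\}^{1/2}. \tag{16}$$

Round $w\in\mathcal W$ with $K=\lceil\Lambda T^*\rceil$, where $\Lambda\ge8$ is fixed. Let $R_{ik}$ be the ratio in (3) at $(\mathbf X_i,\mathbf X_k)$. Then
$$\hat g_w(\mathbf X_i)-\hat g_{w^\lambda}(\mathbf X_i)=\sum_k\mathbf S_w(i,k)(1-R_{ik})\{Y_k-\hat g_{w^\lambda}(\mathbf X_i)\},$$
and (3) gives $E_\lambda(1-R_{ik})^2\le e^{8/\Lambda}-1$. Averaging (16) over $\lambda$ yields
$$\sup_{w\in\mathcal W}\Big|n^{-1}\sum_i\epsilon_i\hat g_w(\mathbf X_i)\Big|\le C\{\Lambda^{-1/2}+n^{\mu-1}+(\Lambda\gamma\log^2n)^{1/2}\}.$$
Let $n\to\infty$ and then $\Lambda\to\infty$. The left side tends to zero in probability. Part (a) follows by expanding $\|\epsilon+g-\hat g_w\|_n^2$.

*Proof of (b).* Condition on the responses. Both signs have probability bounded away from zero, by the lower bound on $\sigma^2$. So, with probability tending to one, we can choose a set $H$ containing $n_1=\lfloor\log p/(8\log n)\rfloor$ indices of each sign. Here $n_1=n^{1-o(1)}$ and $n_1=o(n)$. Put
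$$n'=n-2n_1,\qquad n_2=\lceil n'(1+\gamma^{1/2}/2)/2\rceil,\qquad\rho=2n_2/n'-1 .$$
Then $\rho\sim\gamma^{1/2}/2$, so $\rho\to0$ and $\rho\log n\to\infty$.

Call $j\notin S$ aligned if both of the following hold:

- $|X_{kj}-1/2-Y_k/4|\le1/(2n)$ for all $k\in H$;
- $\mathrm{sign}(X_{ij}-1/2)=Y_i$ for exactly $n_2$ indices $i\notin H$.

The entropy bound for binomial coefficients shows that this has probability at least $n^{-2n_1}(n+1)^{-1}e^{-n\rho^2}$, which exceeds $p^{-3/4}$ for large $n$. With probability tending to one there are at least $n$ aligned predictors. Let $J$ contain the first $n$, and set $v_j=\mu(\log n)/n$ on $J$ and $v_j=0$ elsewhere.

The columns in $J$ are independent draws from the uniform law conditioned on being aligned. Under this law, $X_{ij}-1/2=Y_i\zeta_iU_i$ for $i\notin H$. Here the $U_i$ are independent and uniform on $[0,1/2]$, and they are independent of the signs $\zeta_i$. The signs satisfy $E\zeta_i=\rho$ and $E\zeta_i\zeta_k=(n'\rho^2-1)/(n'-1)$ for $i\ne k$. For $i\notin H$ and $k\ne i$ it follows that
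$$E(X_{ij}-X_{kj})^2=\begin{cases}7/48-\rho Y_iY_k/8+O(1/n),&k\in H,\\ 1/6+o(1),&k\notin H.\end{cases}$$
By Hoeffding's inequality, with probability tending to one all the averages over $J$ are within $C(\log n/n)^{1/2}$ of these means.

In a row $i\notin H$, the columns in $H$ therefore have total weight $n^{1-7\mu/48+o(1)}$. The other columns have total weight at most $1+n^{1-\mu/6+o(1)}$, which is negligible in comparison. Within $H$, the weight on $\{k:Y_k\ne Y_i\}$ divided by the weight on $\{k:Y_k=Y_i\}$ is
$$\exp\{-\mu\rho(\log n)/4+o(1)\}\to0 .$$
Hence $\hat g_v(\mathbf X_i)-Y_i\to0$ uniformly over $i\notin H$. Since $|H|=o(n)$, we get $\|Y-\hat g_v\|_n\to0$.

Finally, the rows in $H$ have $D_i(v)\ge n_1/2$. Thus $t(v)\le4+n^{7\mu/48+o(1)}\le n^\mu$ for large $n$. $\square$

In the setting of (b), any criterion (1) whose penalty is bounded on $[1,n^\mu]$ tends to $-\infty$ along fits that ignore every important predictor. This includes AIC and BIC. Under Condition 4, the criterion of Theorem 2 still selects $S$ exactly in the same regime.

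## 5. Discussion

Choosing bandwidths jointly removes the need for marginal effects, and the trace alone is enough to control the search. For $\log p\asymp n^\alpha$ with $1/2<\alpha<1$, the limit is $(n/\log p)^2$ degrees of freedom, up to factors $n^{o(1)}$. The two sides of this limit match for a simple reason. One observation can receive total weight at most $t^{1/2}$ by Lemma 2, and a search over noise predictors can give nearly that weight to about $\log p$ observations. These observations control the fit once $t^{1/2}\log p$ reaches $n$.

Several questions remain. We have not treated the boundary cases $\theta=1/4$ and $\log p\asymp n/(\log n)^2$. The number of important predictors in Theorem 3 grows as $\theta$ approaches $1/4$, so a lighter penalty may suffice when $s$ is known to be small. We do not claim that Condition 4 is optimal. The proofs use the Gaussian kernel and a bounded response. Finally, our results are asymptotic and concern global minimizers of a nonconvex criterion. They do not provide a fast algorithm, and marginal screening keeps its computational advantage.
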